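# Minimax Fusion of Several Student Sensors for a Discrete Location

Claude

*Autonomous unpublished manuscript*

## Abstract

This article treats the estimation, under zero-one loss, of a location $\theta\in\mathbb Z^d$ from $m\ge2$ readings $Z_l=\theta+V_l$. The errors are independent and share a known spherical Student distribution with $\alpha$ degrees of freedom; $\alpha=1$ is Cauchy noise. Put $\gamma=(m-1)\alpha$. Confining $\theta$ to a convex body dilated by $n$ lowers the minimax risk by an amount of order $n^{-\gamma}$ if $\gamma<2$, of order $n^{-2}\log n$ if $\gamma=2$, and of order $n^{-2}$ if $\gamma>2$. For two sensors on a line, the last two orders carry one more logarithm. The leading constant is identified in every case, and the limit of the least-favorable priors is identified when $\gamma\ge2$. With no restriction on $\theta$, the maximum-likelihood rule is admissible if and only if $d\le\min(2,\gamma)$. Both results come from the frequency of near ties between competing modes of the likelihood.

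## 1 Introduction

This article studies minimax decisions when several heavy-tailed sensors measure one location. [McKendall and Mintz, 1990] consider a single Cauchy reading of $\theta\in\{0,\pm1,\dots,\pm n\}$ under zero-one loss, and they exhibit minimax rules that are not monotonic. Their purpose is to free sensor fusion from the monotone likelihood ratio assumed by [Zeytinoglu and Mintz, 1984]. [Kamberova and Mintz, 1999] continue this program for an interval of locations. Fusing several readings raises a further difficulty. The likelihood can have modes far apart, and the rule must decide which sensors to believe.

Two problems are solved here for $m\ge2$ independent sensors with the same known Student noise and a location in $\mathbb Z^d$. Both are governed by $\gamma=(m-1)\alpha$, where $\alpha$ is the number of degrees of freedom.

The first problem is to find the reduction $\Delta_n$ in minimax risk when $\theta$ is known to lie in a convex body dilated by $n$. Theorem 1 gives $\Delta_n$ up to a factor $1+o(1)$. Its orders are these:

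| | $\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|
| $(m,d)\ne(2,1)$ | $n^{-\gamma}$ | $n^{-2}\log n$ | $n^{-2}$ |
| $(m,d)=(2,1)$ | $n^{-\gamma}$ | $n^{-2}\log^2 n$ | $n^{-2}\log n$ |

The closest earlier results concern a normal mean under quadratic loss. There the reduction is $n^{-2}$ times a multiple of the first Dirichlet eigenvalue [Levit, 1980; Berkhin and Levit, 1980; Bickel, 1981]. That eigenvalue reappears here when $\gamma\ge2$. When $\gamma<2$, a nonlocal variational problem replaces it, and the gain comes from the rare event that all the sensors disagree. For an unrestricted real location, minimax estimation from finitely many readings is treated by [Gupta et al., 2023].

The second problem is to decide whether the maximum-likelihood rule can be improved when $\theta$ is unrestricted. Theorem 3 shows that it is admissible exactly when $d\le\min(2,\gamma)$. [Blackwell, 1951] raised the admissibility question for discrete translation problems. For continuous locations, [Brown, 1966] and [Brown and Fox, 1974] prove admissibility in one and two dimensions under moment and regularity conditions. [Brown, 1966] also proves inadmissibility in higher dimensions, and [Perng, 1970] shows by example that moment conditions cannot simply be dropped. Theorem 3 locates the exact boundary for Student sensors, including the borderline cases. Its proof follows the link between admissibility and recurrence found by [Brown, 1971] and [Eaton, 1992].

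Section 2 treats the restricted location, and Section 3 the unrestricted one. The article does not give a closed form for the minimax rule at finite $n$.

## 2 Restricted Location

This section finds the minimax risk over large finite sets. Section 2.1 states the problem, and Section 2.2 previews the result. Sections 2.3 and 2.4 measure near ties in the likelihood. Sections 2.5 and 2.6 convert these measurements into Bayes risks. Section 2.7 deduces the minimax risk.

### 2.1 Decision Problem

**Notation** Fix integers $d\ge1$ and $m\ge2$ and reals $\alpha,s>0$. Put $\beta:=d+\alpha$ and $\gamma:=(m-1)\alpha$. Let $\iota:=1$ if $(m,d)=(2,1)$, and let $\iota:=0$ otherwise. Positive constants $c,C$ may change from line to line. They depend only on $d,m,\alpha,s$ and on any fixed domain or smooth function under discussion. The symbol $\asymp$ means equality up to such constants, and $dS$ is surface measure.

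The noise density and the likelihood are
$$f(x):=a\,(s^2+|x|^2)^{-\beta/2},\qquad L_\theta(z):=\prod_{l=1}^m f(z_l-\theta),$$
where $a$ normalizes $f$ on $\mathbb R^d$. A rule $\delta$ is a possibly randomized estimator with values in $\mathbb Z^d$. Its risk is $R(\theta,\delta):=P_\theta(\delta\ne\theta)$.

The maximum-likelihood rule $\hat\theta$ maximizes $L_\theta$ over all of $\mathbb Z^d$. It is unique almost everywhere, because the ratios $L_j/L_k$ are analytic and nonconstant for $j\neq k$. Its risk is a constant $R_\infty$.

**Definition: minimax gain** For a finite nonempty $\Theta\subset\mathbb Z^d$,
$$\Delta(\Theta):=R_\infty-\min_\delta\max_{\theta\in\Theta}R(\theta,\delta).$$
Fix a bounded open convex set $\Omega\ni0$. Put $\Theta_n:=\mathbb Z^d\cap n\overline\Omega$ and $\Delta_n:=\Delta(\Theta_n)$.

The minimax theorem for a finite parameter set [Ferguson, 1967] is used in this form. For any constants $b_\theta$,
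$$\min_\delta\max_{\theta\in\Theta}\,[R(\theta,\delta)+b_\theta]=\max_\pi\min_\delta\sum_\theta\pi(\theta)[R(\theta,\delta)+b_\theta],\tag{1}$$
where $\pi$ ranges over probability functions on $\Theta$.

**Remark** Bayes rules are unique almost everywhere. The minimax rule on $\Theta$ is therefore the posterior mode under any least-favorable prior.

### 2.2 Cauchy Sensors on a Line

This section previews Theorem 1 in the setting of [McKendall and Mintz, 1990].

**Example 2.1** Let the noise be standard Cauchy, and let $\Theta_n=\{0,\pm1,\dots,\pm n\}$. There are positive constants $C_m$ such that
$$\Delta_n\sim\begin{cases}C_2/n,&m=2,\\[2pt] \dfrac6\pi\Big(\log\dfrac{1+\sqrt5}2\Big)^2\,\dfrac{\log n}{n^2},&m=3,\\[6pt] C_m/n^2,&m\ge4.\end{cases}$$
For $m\ge3$, the least-favorable law of $\theta/n$ tends to the density $\cos^2(\pi x/2)$ on $[-1,1]$. $\square$

### 2.3 Likelihood Function

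This section describes the likelihood ratio of one reading and the modes of the joint likelihood.

**Notation** Put $Q_k(x):=s^2+|x-k|^2$. For $k\in\mathbb Z^d\setminus\{0\}$, put
$$r:=|k|,\quad D:=2\operatorname{arsinh}\frac r{2s},\quad u_k:=\log\frac{Q_k}{Q_0},\quad h_k(dx):=\sqrt{f(x)f(x-k)}\,dx.$$
Thus $D=2\log r+O(1)$, $D\ge c$, and $h_k$ has mass at most one.

**Proposition 1** *Fix $0<\nu<\min(\alpha,1)$. The function $u_k$ has range $[-D,D]$. Its only critical points are the two points where it equals $\pm D$. The image of $h_k$ under $u_k$ has an even density $g_k$, and for $0<|u|<D$,*
$$g_k(u)\le Cr^{-\alpha}e^{(\alpha-d)|u|/4}\Big(1+|u|^{\nu-1}+\mathbf 1_{\{d=1\}}(D-|u|)^{-1/2}\Big).\tag{2}$$

*Proof.* The map $x\mapsto k-x$ preserves $h_k$ and changes the sign of $u_k$. On the hyperplane $u_k=0$, the gradient is $-2k/Q_0\ne0$.

Let $u>0$ and $b:=r/(2\sinh(u/2))$. Completing the square shows that $\{u_k=u\}$ is the sphere with center $-k/(e^u-1)$ and radius $\rho=\sqrt{b^2-s^2}$. It is a point when $u=D$ and is empty when $u>D$. On the sphere,
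$$|\nabla u_k|=2(1-e^{-u})\rho/Q_0,\qquad b^2(1-e^{-u/2})^2\le Q_0\le4b^2.$$
The coarea formula gives
$$g_k(u)=\frac{a\,e^{-\beta u/4}}{2(1-e^{-u})\rho}\int_{\{u_k=u\}}Q_0^{1-\beta/2}\,dS.\tag{3}$$
Also, $(\rho/b)^2=1-\sinh^2(u/2)/\sinh^2(D/2)\ge1-e^{u-D}$.

Let $u_*$ be half the value of $D$ at $r=1$. If $u\ge u_*$, then $Q_0\asymp b^2$ and $b\asymp re^{-u/2}$. Thus (3) is at most $Cr^{-\alpha}e^{(\alpha-d)u/4}(\rho/b)^{d-2}$, which gives (2).

If $u<u_*$, then $\rho\asymp b\asymp r/u$ and $cr^2\le Q_0\le4b^2$. The part of the sphere where $Q_0\le y^2$ has area at most $Cy^{d-1}$. Summing over dyadic $y$ between $cr$ and $4b$ bounds the integral in (3) by
$$C\sum y^{1-\alpha}\le Cr^{\nu-\alpha}b^{1-\nu}.$$
The factor before the integral is $O(1/r)$, and (2) follows. $\square$

**Notation** For distinct points $x_1,\dots,x_m$, put $W_l(x):=\prod_{j\ne l}|x_l-x_j|^{-\beta}$. Let $I:=[-\frac12,\frac12]^d$ and $\xi(y):=\max_{j\in\mathbb Z^d}f(y-j)$. Let $\xi_1,\dots,\xi_m$ be independent copies of $f(Y)$, with $Y$ uniform on $I$. Their distribution is continuous.

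**Proposition 2**

*(a) For all $\theta\in\mathbb Z^d$ and all $z$, $\;L_\theta(z)\min_lQ_\theta(z_l)^{\beta/2}\le C\max_jL_j(z)$.*

*(b) As the real number $n\to\infty$,*
$$n^{(m-1)\beta}L_\theta(nx)=a^{m-1}\sum_lW_l(x)f(nx_l-\theta)+o(1).$$
*The error is uniform over $\theta\in\mathbb Z^d$ and over compact sets of configurations $x$ of distinct points.*

*Proof.* (a) Let $z_1$ be the reading nearest $\theta$, and let $j$ be the lattice point nearest $z_1$. Then $f(z_1-j)\ge c$. For $l\ge2$, $|z_l-j|\le2|z_l-\theta|+\sqrt d$, so $f(z_l-j)\ge cf(z_l-\theta)$. Multiply these bounds.

(b) Let $x_l$ be the point nearest $\theta/n$. The other points stay a fixed distance from $\theta/n$. Hence both main terms are $O(f(nx_l-\theta))$, which is small when $|nx_l-\theta|$ is large. When $|nx_l-\theta|$ is bounded, apply $f(y)\sim a|y|^{-\beta}$ to the other $m-1$ factors. $\square$

### 2.4 Near Ties

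This section measures how often $0$ is the most likely location while $k$ is almost as likely.

**Definition: tie functions** Put
$$U_k(z):=\sum_lu_k(z_l),\qquad\Lambda_k:=\log\frac{L_0}{L_k}=\frac\beta2U_k,\qquad H_k(dz):=\sqrt{L_0L_k}\,dz=h_k^{\otimes m}(dz).$$
Let $A:=\{z:L_0\ge L_j\text{ for all }j\}$ and $B_k:=\{z\in A:L_k\ge L_j\text{ for all }j\ne0\}$. The sets $B_k$ are disjoint up to null sets. The tie functions are
$$M_k^+(t):=H_k(A\cap\{\Lambda_k\le t\}),\qquad M_k^-(t):=H_k(B_k\cap\{\Lambda_k\le t\}).$$

**Notation** $\ell(t):=(\log(e+1/t))^\iota$. Thus $\ell\equiv1$ except for two sensors on a line.

**Proposition 3** *There are constants $0<\kappa<\frac12$ and $\sigma$, with $\sigma=\gamma$ if $\gamma\le2$ and $\sigma>2$ if $\gamma>2$, for which the following hold.*

*(a) $M_k^+(t)\le Cr^{-d-\sigma}\,t\,\ell(t)\,e^{\kappa t}$ for all $k\ne0$ and $t>0$.*

*(b) As $t\to0$, both ratios $M_k^\pm(t)/(t\ell(t))$ tend to one finite limit $c_k$. It is positive if $r=1$, and it is invariant under signed permutations of the coordinates of $k$.*

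*(c) If $\gamma\le2$, both ratios $r^{d+\gamma}M_k^\pm(t)/(t\ell(t))$ tend to one limit $c_\infty\in(0,\infty)$ as $r\to\infty$ and $t\to0$ jointly.*

*(d) Let $N_{k,\eta}$ be the set where some $|z_l|>r/\eta$ or two readings are within $\eta r$ of each other. If $\gamma\le2$, then*
$$\lim_{\eta\to0}\limsup_{r\to\infty}\;r^{d+\gamma}\int_{A\cap N_{k,\eta}}L_k\,dz=0.$$

*Proof.* Write $\tau:=2t/\beta$, so that $0\le U_k\le\tau$ on $A\cap\{\Lambda_k\le t\}$. In upper bounds, relabeling the readings costs a constant factor. Call $z_3,\dots,z_m$ the *outer* readings. If $m=2$, there are none; put $\sigma:=\alpha$ and omit their factor throughout.

**Step 1: the outer readings.** Let $m\ge3$, and fix $q\in(1,2)$ with $q(1-\nu)<1$. By (2), the $L^q$ norm of $g_k$ on any unit interval is at most $Cr^{-\min(\alpha,\beta/2)}$. Its total mass is at most $Cr^{-\alpha}$ if $\alpha<d$, and at most $Cr^{-\beta/2}\log(2r)$ otherwise. Hence
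$$\|g_k^{*(m-2)}\|_{L^q[v,v+1]}\le Cr^{\alpha-\sigma}\quad\text{for all }v.\tag{4}$$
Here $\sigma:=\gamma$ if $\alpha<d$, or if $\alpha=d$ and $m=3$. In the remaining cases, $\gamma>2$ and $\alpha+(m-2)\beta/2>2$. Then take any $\sigma$ strictly between $2$ and $\alpha+(m-2)\beta/2$.

Suppose $\gamma\le2$. Call the outer readings *$\eta$-exceptional* if one has norm above $r/\eta$, or lies within $2\eta r$ of $0$, of $k$, or of another outer reading. For each fixed $C'$,
$$\lim_{\eta\to0}\limsup_{r\to\infty}\;r^{\gamma-\alpha}\,h_k^{\otimes(m-2)}\Big\{\eta\text{-exceptional},\ \Big|\sum_{l\ge3}u_k(z_l)\Big|\le C'\Big\}=0.\tag{5}$$
To see this, put $z_l=rx_l$. The normalized density is at most $C\prod_{l\ge3}(|x_l|\,|x_l-k/r|)^{-\beta/2}$, which is integrable if $\alpha<d$. The only other case with $\gamma\le2$ is $m=3$, $\alpha=d=1$. There the bound is integrable at infinity, and the constraint $|u_k(z_3)|\le C'$ keeps $x_3$ away from $0$ and $k/r$.

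**Step 2: part (a) for $t$ bounded away from zero.** Since $M_k^+\le1$, assume that $r$ is large. Apply Proposition 2(a) at $0$ and at $k$. Some reading, say $z_1$, has $|z_1|\le C$, so $u_k(z_1)\ge D-C$. The reading nearest $k$ has $Q_k\le Ce^\tau$.

It follows that some other reading, say $z_2$, satisfies
$$u_k(z_2)\le-D+\tau+C.$$
Indeed, if the reading nearest $k$ is within $r/2$ of $k$, it serves as $z_2$. Otherwise $\tau\ge D-C$, and the claim follows from $\sum_{l\ge2}u_k(z_l)\le\tau-D+C$. Consequently $|\sum_{l\ge3}u_k(z_l)|\le\tau+C$.

By (2) and (4), the restrictions on $z_1$, on $z_2$, and on the outer readings leave masses at most
$$Cr^{-\beta/2},\qquad Cr^{-\beta/2}(1+\tau)e^{(d-\alpha)_+\tau/4},\qquad C(1+\tau)r^{\alpha-\sigma}.$$
Their product gives (a) for any $\kappa$ with $(d-\alpha)_+/(2\beta)<\kappa<\frac12$.

**Step 3: small $t$.** Take $t\le1$ so small that $\tau\le D/4$ for every $k$. After relabeling, $|z_1|\le C$ and one of two cases holds:

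- **(i)** $|u_k(z_1)|\le D/2$. This occurs only for finitely many $k$.
- **(ii)** $u_k(z_1)$ and $u_k(z_2)$ have opposite signs, and both have absolute value at least $\max(D/(4m),\,D-C)$.

For large $r$, case (ii) holds by Step 2, and $|z_2-k|\le C$. For bounded $r$, the alternative follows from $|U_k|\le D/4$.

In case (i), $z_1$ lies in a compact set without critical points. Its image density is bounded, so the density of $U_k$ is bounded.

In case (ii), put $v:=D-|u|\le C$. By (2), the image density of each of the first two readings is at most
$$Cr^{-\beta/2}v^{-1/2}\quad\text{if }d=1,\qquad\qquad Cr^{-\beta/2}\quad\text{if }d\ge2.\tag{6}$$

Now assume $\iota=0$. If $m=2$, then $d\ge2$; apply the Cauchy–Schwarz inequality to the convolution. If $m\ge3$, apply Young's inequality with exponents $p,p,q$, where $2/p+1/q=2$. Then $p<2$, and (4) is needed only on a bounded interval. In both cases the density of $U_k$ is at most $Cr^{-d-\sigma}$. This proves (a) for $\iota=0$.

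The same norm bounds hold with slightly larger exponents. Interpolation with $L^1$ therefore gives the following *small-set principle*. In case (ii), confine $z_1$, $z_2$, or the block of outer readings to a set whose mass is $o(1)$ times $r^{-\beta/2}$, $r^{-\beta/2}$, or $r^{\alpha-\sigma}$, respectively. The contribution to $M_k^+(t)$ is then $o(1)\,r^{-d-\sigma}t$. In case (i), the same conclusion holds for every reading other than $z_1$.

**Step 4: part (b) for $\iota=0$.** Let $O$ be the open set where no reading is a critical point of $u_k$. Then $\Sigma:=O\cap\{\Lambda_k=0\}$ is an analytic hypersurface.

First, $\Lambda_j\ne0$ almost everywhere on $\Sigma$ for each $j\ne0,k$. Otherwise $\Lambda_j$ vanishes on an open piece of $\Sigma$. On that piece, $\nabla u_j(z_l)=\mu(z)\nabla u_k(z_l)$ for all $l$, with a scalar $\mu(z)$. Two cases exclude this.

- Suppose $d\ge2$. The projection of $\Sigma$ to $z_1$ is open. Thus $\nabla u_j$ and $\nabla u_k$ are parallel on an open set, and by analyticity everywhere. Now $\nabla u_k(x)$ is a positive multiple of $(Q_0-Q_k)x-Q_0k$. Taking $x=0$ gives $j=\lambda k$ for a scalar $\lambda$. Taking a nonzero $x\perp k$ gives $\lambda^2=\lambda$, a contradiction.
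- Suppose $d=1$, so $m\ge3$. The projection of $\Sigma$ to $(z_1,z_2)$ is open. Since $\mu$ is determined by either coordinate alone, it is locally constant. Thus the rational function $u_j'$ is a constant multiple of $u_k'$. But $u_j'$ has a pole at $j+s\sqrt{-1}$, and $u_k'$ does not.

Since $\Lambda_j\to\infty$ locally uniformly as $|j|\to\infty$, almost every point of $\Sigma$ has a neighborhood of one of two kinds. Either it misses $A$, or in it both $A$ and $B_k$ coincide with $\{\Lambda_k\ge0\}$.

Insert a continuous cutoff with compact support in $O$, and apply the coarea formula. Then remove the cutoff by the small-set principle; in case (i), $z_1$ already lies in a compact set without critical points. Both limits in (b) equal
$$c_k=\int_{A\cap\Sigma}\frac{L_0}{|\nabla\Lambda_k|}\,dS.\tag{7}$$
This is finite by (a), and it inherits the symmetries of the lattice. If $r=1$, the point $(k/2,\dots,k/2)$ lies in $\Sigma$, and its likelihood is maximized exactly at $0$ and $k$. Hence $c_k>0$.

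**Step 5: part (c) for $\iota=0$.** It suffices to consider sequences with $r\to\infty$, $t\to0$, and $k/r\to\mathbf e$. Write
$$z_1=y_1,\qquad z_2=k+y_2,\qquad z_l=rx_l\quad(l\ge3),$$
with $y_1,y_2$ bounded. Put $x_1:=0$ and $x_2:=\mathbf e$.

By (5) and the small-set principle, one may insert a continuous cutoff with compact support where $y_1\ne0$ and the $x_l$ are distinct. The resulting error in the ratio is arbitrarily small. On this support, the $m(m-1)$ choices of the first two readings give disjoint sets.

The density of $r^{d+\gamma}H_k$ in the variables $(y,x)$ converges uniformly there to
$$\Gamma:=a^{m-1}\sqrt{f(y_1)f(y_2)}\prod_{l\ge3}(|x_l|\,|x_l-\mathbf e|)^{-\beta/2}.$$
The function $\Lambda_k$ converges in $C^1$ to
$$\Lambda_\infty:=\log\frac{f(y_1)W_1(x)}{f(y_2)W_2(x)},$$
whose gradient in $y_1$ does not vanish.

Adjoin the variables $rx_l\bmod\mathbb Z^d$ for $l\ge3$. Integrate first in $y_1$ by the coarea formula, and then average the periodic variables. This shows that, under the cutoff, the measures $t^{-1}r^{d+\gamma}\mathbf 1\{0\le\Lambda_k\le t\}H_k$ converge weakly. The limit is $\Gamma\,dS/|\nabla\Lambda_\infty|$ on $\{\Lambda_\infty=0\}$, times the uniform law of the adjoined variables.

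Now apply Proposition 2(b) with $n=r$. Consider a limit point at which $y_1,y_2$ are interior to $I$ and $\xi_lW_l<f(y_1)W_1$ for all $l\ge3$. Nearby points with $0\le\Lambda_k\le t$ eventually lie in both $A$ and $B_k$. If instead $y_1\notin I$, or $y_2\notin I$, or one of these inequalities is strictly reversed, they eventually lie in neither.

The boundary cases are null for the limit measure. Indeed, $y_2$ has a density, $y_1$ is uniform on a sphere whose radius has a continuous distribution, and the $\xi_l$ are independent and continuous. Both limits in (c) therefore equal
$$c_\infty=m(m-1)\int_{\{\Lambda_\infty=0,\ y_1,y_2\in I\}}P\big(\xi_lW_l\le f(y_1)W_1\text{ for all }l\ge3\big)\,\frac{\Gamma\,dS}{|\nabla\Lambda_\infty|}.\tag{8}$$

Rotating the $x_l$ shows that (8) does not depend on $\mathbf e$. It is finite by (a). For positivity, dilate a configuration of distinct nonzero outer points by a large factor. Then $W_l/W_1\to0$ for $l\ge3$, and $W_2/W_1\to1$. So $\Lambda_\infty=0$ has solutions with nonzero $y_1,y_2$ interior to $I$, near which the probability in (8) is one.

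**Step 6: parts (a)–(c) for $\iota=1$.** Case (i) contributes $O(r^{-\beta}t)$. In case (ii), write the two values of $u_k$ as $D-v_1$ and $-D+v_2$, so that $U_k=v_2-v_1$. For each fixed $\eta>0$,
$$\iint_{0<v_1,v_2<\eta,\ 0\le v_2-v_1\le\tau}\frac{dv_1\,dv_2}{\sqrt{v_1v_2}}\sim\tau\log\frac1\tau\qquad(\tau\to0).$$
With (6), this proves (a). The region $\max(v_1,v_2)\ge\eta$ contributes only $O_\eta(r^{-\beta}t)$.

Formula (3) gives, uniformly in $k$ as $v\to0$,
$$g_k(D-v)^2\sim\frac{a^2s^{1-\alpha}}{r\,(r^2+4s^2)^{\alpha/2}}\cdot\frac1v.$$
When $v_1,v_2$ are small, the readings are uniformly close to the critical points $x_\pm$, which solve $x(x-k)=s^2$. These satisfy
$$Q_j(x_+)Q_j(x_-)=j^2(j-k)^2+s^2(r^2+4s^2).$$
For integers $j\ne0,k$, $|j(j-k)|\ge r/2$. Thus $\Lambda_j\ge c$ at $(x_+,x_-)$, uniformly in $j$ and $k$. Since $\log f$ is Lipschitz, both $A$ and $B_k$ coincide with $\{\Lambda_k\ge0\}$ when $v_1,v_2<\eta$, for a small $\eta$ independent of $k$.

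There are two orders of the readings. Hence $M_k^\pm(t)\sim c_k\,t\log(1/t)$ uniformly in $k$, where
$$c_k=\frac{4a^2s^{1-\alpha}}{\beta\,r\,(r^2+4s^2)^{\alpha/2}},\qquad c_\infty=\frac{4a^2s^{1-\alpha}}\beta.\tag{9}$$

**Step 7: part (d).** Note that $L_k\,dz=e^{-\Lambda_k/2}\,dH_k$. The region $\Lambda_k>t$ contributes at most $\frac12\int_t^\infty e^{-v/2}M_k^+(v)\,dv$. By (a), this is an arbitrarily small multiple of $r^{-d-\gamma}$ when $t$ is large.

Fix such a $t$. On $A\cap\{\Lambda_k\le t\}$, for large $r$, two readings lie within bounded distance of $0$ and $k$. Their joint mass is $O_t(r^{-\beta})$. For small $\eta$, membership in $N_{k,\eta}$ is impossible if $m=2$, and it makes the outer readings $\eta$-exceptional if $m\ge3$. Apply (5). $\square$

### 2.5 Bayes Gain

This section expresses Bayes risks through the tie functions.

**Definition: Bayes gain** For a finitely supported $\pi\ge0$ on $\mathbb Z^d$,
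$$G(\pi):=\int\Big[\max_\theta\pi(\theta)L_\theta-\pi(\hat\theta)L_{\hat\theta}\Big]dz=\max_\delta\sum_\theta\pi(\theta)\,[R_\infty-R(\theta,\delta)].$$
The functional $G$ is nonnegative, positively homogeneous, subadditive, and translation invariant. By (1), $\Delta(\Theta)$ is the minimum of $G$ over probability functions on $\Theta$. The minimizers are the least-favorable priors.

**Notation** For $v,w\ge0$, put
$$F_k^+(v,w):=\int_A(wL_k-vL_0)_+\,dz,\qquad F_k^-(v,w):=\int_{B_k}(wL_k-vL_0)_+\,dz.$$
Both vanish when $w\le v$.

**Proposition 4** *For every finitely supported $\pi\ge0$,*
$$\sum_i\sum_{k\ne0}F_k^-(\pi(i),\pi(i+k))\le G(\pi)\le\sum_i\sum_{k\ne0}F_k^+(\pi(i),\pi(i+k)).\tag{10}$$
*If $w>v$ and $T:=\log(w/v)\in(0,\infty]$, then*
$$F_k^\pm(v,w)=\frac12\int_0^T\big(we^{-t/2}+ve^{t/2}\big)M_k^\pm(t)\,dt,\tag{11}$$
$$F_k^+(v,w)\le Cr^{-d-\sigma}\,w\min(T,1)^2\,\ell(T).\tag{12}$$
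*Moreover, there is a constant $r_0$ such that, for $w>v$,*
$$F_k^-(v,w)\ge c\,r^{-d-\gamma}(\sqrt w-\sqrt v)^2\tag{13}$$
*whenever $r=1$, and also whenever $\gamma\le2$ and $r\ge r_0$.*

*Proof.* Split the sample space by the value $i$ of $\hat\theta$, and translate. This gives
$$G(\pi)=\sum_i\int_A\max_k\,[\pi(i+k)L_k-\pi(i)L_0]\,dz.$$
For the upper bound in (10), replace the maximum by the sum of positive parts. For the lower bound, use the disjoint sets $B_k$.

Next, $F_k^\pm=\int_0^T(we^{-t/2}-ve^{t/2})\,dM_k^\pm(t)$, and integration by parts gives (11). On $[0,T]$, $ve^{t/2}\le we^{-t/2}$. Thus (12) follows from Proposition 3(a) and $\kappa<\frac12$.

For the stated $k$, parts (b) and (c) give $M_k^-(t)\ge cr^{-d-\gamma}t$ on a fixed interval $(0,t_0]$. This yields (13), because for each fixed $p>0$,
$$w\min(T,1)^p\asymp(w^{1/p}-v^{1/p})^p.\tag{14}$$
$\square$

### 2.6 Smooth Priors

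This section finds the limiting Bayes gain of a slowly varying prior.

**Notation** The rate is
$$\varepsilon_n:=\begin{cases}n^{-\gamma},&\gamma<2,\\ n^{-2}(\log n)^{1+\iota},&\gamma=2,\\ n^{-2}(\log n)^{\iota},&\gamma>2.\end{cases}$$
Let $\omega_d$ be the volume of the unit ball. With $c_k$ and $c_\infty$ from (7)–(9), put
$$K:=\frac{\omega_d\,c_\infty}{1+\iota}\quad\text{if }\gamma=2,\qquad\qquad K:=\frac1d\sum_{k\ne0}c_k|k|^2\quad\text{if }\gamma>2.$$
Proposition 3 shows that $0<K<\infty$.

**Definition: limiting gain** Let $\varphi\ge0$ be smooth with compact support. If $\gamma\ge2$, put
$$J(\varphi):=K\int|\nabla\sqrt\varphi|^2.$$
If $\gamma<2$, put
$$J(\varphi):=a^{m-1}\,E\int_{\mathbb R^{dm}}\Big[\max_l\varphi(x_l)\xi_lW_l(x)-\varphi(x_{l^*})\xi_{l^*}W_{l^*}(x)\Big]dx,$$
where $l^*$ maximizes $\xi_lW_l(x)$.

**Remark** The function $\sqrt\varphi$ is Lipschitz, since Taylor's formula and $\varphi\ge0$ give $|\nabla\varphi|^2\le2\varphi\sup\|\nabla^2\varphi\|$. Replacing $\varphi$ by $b^{-d}\varphi(\cdot/b)$ multiplies $J$ by $b^{-\min(\gamma,2)}$.

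**Proposition 5** *Let $\varphi_n,\varphi\ge0$ be smooth, with supports in one compact set, and let $\varphi_n\to\varphi$ in $C^1$. Put $\pi_n(i):=n^{-d}\varphi_n(i/n)$. Then*
$$\liminf_n G(\pi_n)/\varepsilon_n\ge J(\varphi).$$
*If $\varphi_n=\varphi$ for all $n$, then $G(\pi_n)/\varepsilon_n\to J(\varphi)<\infty$.*

*Proof.* Put $S_n^\pm(k):=\sum_iF_k^\pm(\pi_n(i),\pi_n(i+k))$.

Suppose first that $\varphi_n=\varphi$. If $v<w$ are values of $\varphi$ and $y:=\sqrt w-\sqrt v$, then $T\ge cy$. By (12) and (14),
$$F_k^+(v,w)\le Cr^{-d-\sigma}y^2\ell(y).\tag{15}$$
The function $y\ell(y)$ is increasing, and $S_n^+(k)$ has $O(n^d)$ nonzero terms. Hence
$$S_n^+(k)\le Cr^{-d-\sigma}\min(1,r/n)^2\,\ell(r/n).\tag{16}$$
Summing over $k$ gives $G(\pi_n)=O(\varepsilon_n)$.

**The case $\gamma\ge2$.** Let $n\to\infty$ in one of two ways. In the first, $k$ is fixed; put $\bar c_k:=c_k$ and $\mathbf e:=k/r$. In the second, $\gamma=2$, $r\to\infty$, $r/n\to0$, and $k/r\to\mathbf e$; put $\bar c_k:=c_\infty r^{-d-2}$. If $\varphi_n=\varphi$, then
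$$S_n^\pm(k)=\Big(\frac rn\Big)^2\ell\Big(\frac rn\Big)\Big[2\bar c_k\int(\mathbf e\cdot\nabla\sqrt\varphi)_+^2+o(r^{-d-\sigma})\Big].\tag{17}$$

To prove (17), write the sum as an integral over $x$, with $i=\lfloor nx\rfloor$. Consider a point where $\sqrt\varphi$ is differentiable.

- If $\mathbf e\cdot\nabla\sqrt\varphi(x)>0$, then $\varphi(x)>0$ and $T$ has exact order $r/n$. Formula (11) and Proposition 3(b, c) give
$$F_k^\pm(v,w)=(2\bar c_k+o(r^{-d-\sigma}))\,\ell(r/n)\,(\sqrt w-\sqrt v)^2.$$
- Otherwise $(\sqrt w-\sqrt v)_+=o(r/n)$, and (15) makes the contribution negligible.

Bound (15) also supplies domination, so (17) follows. For varying $\varphi_n$, the first calculation is uniform on compact subsets of $\{\varphi>0,\ \mathbf e\cdot\nabla\varphi>0\}$. Thus (17) still holds with "$\ge$" in place of "$=$".

Over any set of $k$ invariant under signed permutations, and for any vector $\mathbf v$,
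$$\sum2\bar c_k(k\cdot\mathbf v)_+^2=\frac{|\mathbf v|^2}d\sum\bar c_k|k|^2.$$

If $\gamma>2$, sum (17) over a large ball of values of $k$, and control the remainder by (16) and $\sigma>2$. With (10), this proves both claims.

If $\gamma=2$, (16) shows that the terms with $r<N$ or $r>n/N$ total $o(\varepsilon_n)$ for each fixed $N$. For the lower bound, simply discard them. By compactness of the unit sphere, the error in the brackets of (17) is a uniformly small multiple of $r^{-d-2}$ on the remaining range when $N$ and $n$ are large. Both claims follow from
$$\sum_{N\le|k|\le n/N}|k|^{-d}\,\ell(|k|/n)\sim\frac{d\,\omega_d}{1+\iota}(\log n)^{1+\iota}.$$

**The case $\gamma<2$.** Substitute $z=nx$ in the integral defining $G$. Let $X$ be a compact set of configurations of distinct points. By Proposition 2(b), uniformly on $X$,
$$n^{(m-1)\beta}\max_\theta\varphi_n(\theta/n)L_\theta(nx)=a^{m-1}\max_l\varphi(x_l)\,\xi(nx_l)W_l(x)+o(1).$$
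The term containing $\hat\theta$ has the corresponding expansion, at the index maximizing $\xi(nx_l)W_l(x)$. That expansion is uniform wherever the maximum has a fixed positive margin.

Periodic averaging replaces the $\xi(nx_l)$ by the $\xi_l$, for which ties have probability zero. Since $dm-d-(m-1)\beta=-\gamma$, the part of $n^\gamma G(\pi_n)$ from $X$ tends to the part of $J(\varphi)$ from $X$. The integrands are nonnegative, so exhausting by such sets proves the lower bound.

For the upper bound, let $\varphi_n=\varphi$. Classify $z$ by $\hat\theta=i$ and by the posterior mode $i+k$. By (16), the terms with $r<n/N$ or $r>Nn$ total an arbitrarily small multiple of $n^{-\gamma}$ when $N$ is large.

For the other terms, the set where $(z_l-i)_l\in N_{k,\eta}$ contributes at most
$$C\sum_{n/N\le|k|\le Nn}\int_{A\cap N_{k,\eta}}L_k\,dz.$$
By Proposition 3(d), this is an arbitrarily small multiple of $n^{-\gamma}$ when $\eta$ is small and $n$ is large. In what remains, $(i+k)/n$ lies in the support of $\varphi$. Hence $z/n$ lies in a fixed compact set of distinct configurations, and this part is at most $(J(\varphi)+o(1))n^{-\gamma}$. $\square$

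### 2.7 Minimax Risk

Theorem 1 passes from smooth priors to least-favorable ones. The smoothing in its proof is a standard device for convex nonlocal functionals; see [Ponce, 2004].

**Notation** Let $J(\Omega)$ be the infimum of $J(\varphi)$ over smooth probability densities with compact support in $\Omega$. Let $\lambda(\Omega)$ be the first Dirichlet eigenvalue of $-\nabla^2$ on $\Omega$. Let $\psi_\Omega$ be its positive eigenfunction, with $\int\psi_\Omega^2=1$.

**Theorem 1** *Consider $m\ge2$ independent sensors with the Student noise of Section 2.1, for any $d\ge1$ and $\alpha,s>0$. Let $\Omega\ni0$ be bounded, open, and convex. Then $0<J(\Omega)<\infty$, and*
$$\min_\delta\max_{\theta\in\Theta_n}R(\theta,\delta)=R_\infty-(J(\Omega)+o(1))\,\varepsilon_n.$$
*If $\gamma\ge2$, the following also hold:*

1. *$J(\Omega)=K\lambda(\Omega)$.*
2. *Under any least-favorable priors $\pi_n^*$, the law of $\theta/n$ converges weakly to $\psi_\Omega^2\,dx$.*

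*Proof.* Let $\varphi$ be a smooth probability density with compact support in $\Omega$. The function $n^{-d}\varphi(i/n)$ is supported in $\Theta_n$, and its mass tends to one. Proposition 5 gives $\limsup\Delta_n/\varepsilon_n\le J(\Omega)<\infty$.

For the reverse inequality, let $\mu_n$ be the law of $\theta/n$ under $\pi_n^*$. From any subsequence, extract a further one along which $\mu_n$ converges weakly to a probability measure $\mu$ on $\overline\Omega$. Let $\zeta_\eta$ be a smooth probability density with compact support in $\eta\Omega$. Then
$$\varphi_n:=\zeta_\eta*\mu_n\longrightarrow\varphi:=\zeta_\eta*\mu\quad\text{in }C^1,$$
and
$$n^{-d}\varphi_n(i/n)=\sum_jn^{-d}\zeta_\eta(j/n)\,\pi_n^*(i-j).$$
The right side is a combination of translates of $\pi_n^*$, with nonnegative weights totaling $1+o(1)$. Its Bayes gain is therefore at most $(1+o(1))\Delta_n$.

By convexity, $\varphi$ has compact support in $(1+\eta)\Omega$. Proposition 5 and scaling give
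$$\liminf\Delta_n/\varepsilon_n\ge J(\zeta_\eta*\mu)\ge(1+\eta)^{-\min(\gamma,2)}J(\Omega).\tag{18}$$
Letting $\eta\to0$ proves that $\Delta_n/\varepsilon_n\to J(\Omega)$.

Suppose $\gamma<2$. Apply (10) and (13), keeping only those $k$ longer than the diameter of $\Theta_n$. For large $n$, each contributes at least $c|k|^{-d-\gamma}$ to $G(\pi_n^*)$. Thus $\Delta_n\ge cn^{-\gamma}$, and $J(\Omega)>0$.

Suppose $\gamma\ge2$. The Rayleigh principle gives $J(\Omega)=K\lambda(\Omega)>0$. By (18),
$$\int\big|\nabla\sqrt{\zeta_\eta*\mu}\big|^2\le\lambda(\Omega)\quad\text{for every }\eta.$$
By Rellich's theorem, these square roots converge in $L^2$, along a sequence $\eta\to0$, to some $\psi\ge0$ in $H^1(\mathbb R^d)$. Then $\mu=\psi^2dx$ and $\int|\nabla\psi|^2\le\lambda(\Omega)$. The function $\psi$ vanishes outside $\overline\Omega$, and $\Omega$ is convex, so $\psi\in H_0^1(\Omega)$. The first eigenvalue is simple, so $\psi=\psi_\Omega$. $\square$

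**Remark** Since $\Delta_n\to0$, the constant $R_\infty$ is the minimax risk on $\mathbb Z^d$.

**Example 2.2** This example computes the constant for three sensors in Example 2.1. Here $d=\alpha=s=1$ and $a=1/\pi$. In (8), take $\mathbf e=1$, and write $x:=x_3$, $p_1:=\sqrt{f(y_1)}$, $p_2:=\sqrt{f(y_2)}$, and $p_3:=\sqrt{\xi_3}$. No ratio $p_i/p_j$ exceeds $\sqrt5/2$.

The equation $\Lambda_\infty=0$ reads $p_1|x-1|=p_2|x|$, and the event in (8) reads $p_3\le p_1|x-1|$. At the root inside $(0,1)$, $p_1|x-1|=p_1p_2/(p_1+p_2)$, so the event never holds. At the other root, $p_1|x-1|=p_1p_2/|p_1-p_2|$, so it always holds. Since $|\partial_x\Lambda_\infty|=2/(|x|\,|x-1|)$,
$$c_\infty=3a^2\Big(\int_I\sqrt f\Big)^2=\frac{12}{\pi^3}\operatorname{arsinh}^2\tfrac12.$$
Finally, $K=2c_\infty$, $\lambda(\Omega)=\pi^2/4$, and $\operatorname{arsinh}\frac12=\log\frac{1+\sqrt5}2$. $\square$

The tie estimates also determine the gain, up to constants, for sets of any shape.

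**Theorem 2** *Assume the noise of Section 2.1 and $(m,d)\ne(2,1)$. For every finite nonempty $\Theta\subset\mathbb Z^d$,*
$$\Delta(\Theta)\asymp\min_\pi\sum_{i,j\in\mathbb Z^d,\ i\ne j}\frac{\big(\sqrt{\pi(i)}-\sqrt{\pi(j)}\big)^2}{|i-j|^{d+\gamma}}.$$
*The minimum is over probability functions on $\Theta$, and the constants do not depend on $\Theta$.*

*Proof.* Put $E_k:=\sum_i(\sqrt{\pi(i+k)}-\sqrt{\pi(i)})^2$. The triangle inequality along a lattice path gives
$$E_k\le C|k|^2\sum_{|j|=1}E_j.$$
By Proposition 4, $G(\pi)\le C\sum_k|k|^{-d-\sigma}E_k$. Pairing $k$ with $-k$ also gives $G(\pi)\ge c\sum|k|^{-d-\gamma}E_k$, summed over those $k$ for which (13) holds.

If $\gamma\le2$, only finitely many $k$ are missing from the lower bound, and the path inequality controls them. If $\gamma>2$, it shows that each of these sums is comparable to $\sum_{|j|=1}E_j$. Thus $G(\pi)\asymp\sum_k|k|^{-d-\gamma}E_k$. Minimize over $\pi$. $\square$

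## 3 Unrestricted Location

This section decides when the maximum-likelihood rule is admissible on all of $\mathbb Z^d$. The argument uses the method of [Blyth, 1951] and its converse in [Stein, 1955]. Proposition 4 supplies the estimates in both directions.

**Theorem 3** *Consider $m\ge2$ independent sensors with the Student noise of Section 2.1. Under zero-one loss on $\mathbb Z^d$, the maximum-likelihood rule is admissible among all randomized rules if and only if*
$$d\le\min\{2,\,(m-1)\alpha\}.$$

*Proof.* **Sufficiency.** Suppose $d\le\min(2,\gamma)$, so that $\sigma\ge d$. Put $p:=3/2$ if $d=1$, and $p:=2$ if $d=2$. In either case, $\min(T,1)^2\ell(T)\le C\min(T,1)^p$. By (10), (12), and (14),
$$G(\pi)\le C\sum_i\sum_{k\ne0}|k|^{-2d}\,\big|\pi(i+k)^{1/p}-\pi(i)^{1/p}\big|^p.$$

Put $\langle i\rangle:=e+|i|$ and
$$\pi_N(i):=\big(1-N^{-1}\log\log\langle i\rangle\big)_+^p,$$
so that $\pi_N(0)=1$. Counting each pair from its point nearer the origin gives
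$$G(\pi_N)\le\frac C{N^p}\sum_{i:\,\log\log\langle i\rangle<N}\frac1{\log^p\langle i\rangle}\sum_{k\ne0}|k|^{-2d}\log^p\Big(1+\frac{|k|}{\langle i\rangle}\Big).$$
If $d=1$, the inner sum is $O(1/\langle i\rangle)$, so $G(\pi_N)=O(N^{-3/2})$. If $d=2$, it is $O(\langle i\rangle^{-2}\log\langle i\rangle)$, so $G(\pi_N)=O(1/N)$.

Now let $R(\theta,\delta)\le R_\infty$ for all $\theta$. Then
$$0\le R_\infty-R(0,\delta)\le\sum_\theta\pi_N(\theta)[R_\infty-R(\theta,\delta)]\le G(\pi_N)\to0.$$
Translating $\pi_N$ gives $R(\theta,\delta)=R_\infty$ at every $\theta$. Thus $\hat\theta$ is admissible.

**Necessity.** Suppose $d>\min(2,\gamma)$. If $d\ge3$, put $b_k:=\mathbf 1\{|k|=1\}$. If $d\le2$, then $\gamma<d$; put $b_k:=|k|^{-d-\gamma}\mathbf 1\{|k|\ge r_0\}$. Define
$$\Psi(x):=2\sum_kb_k(1-\cos k\cdot x),\qquad x\in[-\pi,\pi]^d.$$
This function is continuous and vanishes only at $0$. In the first case, $\Psi(x)\ge c|x|^2$. In the second, the terms with $|k|\asymp1/|x|$ give $\Psi(x)\ge c|x|^\gamma$. In both cases $1/\Psi$ is integrable.

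Let $\Phi$ be the Fourier series with coefficients $\sqrt{\pi(i)}$. By (10), (13), and Parseval's identity, $G(\pi)\ge c\int\Psi|\Phi|^2$. The Cauchy–Schwarz inequality gives
$$\pi(0)\le C\Big(\int|\Phi|\Big)^2\le C\int\frac1\Psi\int\Psi|\Phi|^2.$$
Hence there is $c_*>0$ such that $G(\pi)\ge c_*\pi(0)$ for every finitely supported $\pi\ge0$.

Apply (1) on $\Theta_n$, adding the constant $c_*$ to the risk at $\theta=0$ only. The right side of (1) is then at most $R_\infty$. So some rule $\delta_n$ satisfies
$$R(\theta,\delta_n)\le R_\infty-c_*\mathbf 1\{\theta=0\},\qquad\theta\in\Theta_n.$$

Write $\delta_n(\theta\mid z)$ for the probability of deciding $\theta$. Along a diagonal subsequence, each $\delta_n(\theta\mid\cdot)$ converges weak-star in $L^\infty$. The limits are nonnegative, and their sum is at most one almost everywhere. Assign any remaining probability to the decision $0$. Since each $L_\theta$ is integrable, the resulting rule satisfies the displayed inequality for every $\theta\in\mathbb Z^d$. It dominates $\hat\theta$. $\square$

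**Example 3.1** Let the location be planar and the noise Cauchy. Maximum-likelihood fusion is inadmissible with two sensors and admissible with three or more. $\square$

**Example 3.2** On a line, maximum-likelihood fusion of $m\ge2$ Student sensors is inadmissible exactly when $\alpha<1/(m-1)$. $\square$

## References

[Berkhin and Levit, 1980] P.E. Berkhin and B.Ya. Levit. Second-order asymptotically minimax estimates for the mean of a normal population. *Problems of Information Transmission*, 16, 1980.

[Bickel, 1981] P.J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics*, 9:1301–1309, 1981.

[Blackwell, 1951] D. Blackwell. On the translation parameter problem for discrete variables. *The Annals of Mathematical Statistics*, 22:393–399, 1951.

[Blyth, 1951] C.R. Blyth. On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics*, 22:22–42, 1951.

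[Brown, 1966] L.D. Brown. On the admissibility of invariant estimators of one or more location parameters. *The Annals of Mathematical Statistics*, 37:1087–1136, 1966.

[Brown, 1971] L.D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics*, 42:855–903, 1971.

[Brown and Fox, 1974] L.D. Brown and M. Fox. Admissibility of procedures in two-dimensional location parameter problems. *The Annals of Statistics*, 2:248–266, 1974.

[Eaton, 1992] M.L. Eaton. A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains. *The Annals of Statistics*, 20:1147–1179, 1992.

[Ferguson, 1967] T.S. Ferguson. *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press, 1967.

[Gupta et al., 2023] S. Gupta, J.C.H. Lee, E. Price, and P. Valiant. Minimax-optimal location estimation. In *Advances in Neural Information Processing Systems*, 2023.

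[Kamberova and Mintz, 1999] G. Kamberova and M. Mintz. Minimax rules under zero-one loss for a restricted location parameter. *Journal of Statistical Planning and Inference*, 79:205–221, 1999.

[Levit, 1980] B.Ya. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25:552–568, 1980.

[McKendall and Mintz, 1990] R. McKendall and M. Mintz. *Non-Monotonic Decision Rules for Sensor Fusion.* Technical report MS-CIS-90-56, University of Pennsylvania, August 1990.

[Perng, 1970] S.K. Perng. Inadmissibility of various "good" statistical procedures which are translation invariant. *The Annals of Mathematical Statistics*, 41:1311–1321, 1970.

[Ponce, 2004] A.C. Ponce. A new approach to Sobolev spaces and connections to Γ-convergence. *Calculus of Variations and Partial Differential Equations*, 19:229–255, 2004.

[Stein, 1955] C. Stein. A necessary and sufficient condition for admissibility. *The Annals of Mathematical Statistics*, 26:518–522, 1955.

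[Zeytinoglu and Mintz, 1984] M. Zeytinoglu and M. Mintz. Optimal fixed size confidence procedures for a restricted parameter space. *The Annals of Statistics*, 12:945–957, 1984.
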